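\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Geometric complexity and minmax regret:\\ short proofs and the correct curvature terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mera, Mateus and Carvalho stated expansions of the code length of Jeffreys' mixture and of the minmax regret on a statistical manifold, with a correction $-R/(6N)$ given by the scalar curvature and a remainder $O(N^{-2})$. Both statements are false, already for a Gaussian whose mean lies on a sphere. We give short proofs of corrected statements with the same remainder. The code length follows from one observation: the normalized Laplace integral is a smooth even function of $N^{-1/2}$. The same observation yields the minmax regret without a minimax theorem. Its $1/N$ term is an average over the manifold involving the scalar curvature, the Amari--Chentsov tensor and Efron's curvature.
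\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} code built from a parametric family pays a price for not knowing the parameter, and the minimum description length principle uses this price to compare families. For $N$ independent observations and $n$ parameters, Rissanen~\cite{ris} determined the worst-case price up to $o(1)$. Clarke and Barron~\cite{cb90,cb94} did the same for the expected price,
\begin{equation}\label{eq:cb}
\mathcal R_N:=\inf_q\sup_{\theta\in M}D_{KL}(p_\theta^N\|q)=\frac n2\log\frac N{2\pi e}+\log\vol_g(M)+o(1),
\end{equation}
where $M$ is a compact parameter region in $\mathbb R^n$ and $g$ is the Fisher metric.

Mera, Mateus and Carvalho~\cite{mmc} proposed a refinement for closed manifolds $M$. Let $F(x^N)$ be Jeffreys' mixture, $\hat\theta$ the maximum likelihood estimate and $I(x^N,\theta)$ the observed information per sample, and put
\[
C_N(\theta)=\frac n2\log\frac N{2\pi}+\log\vol_g(M)+\frac12\log\frac{\det I(x^N,\theta)}{\det g_\theta}.
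\]
Their main result, the \emph{geometric complexity} formula \cite[Theorem~2]{mmc}, and its counterpart for the minmax regret \cite[Theorem~3]{mmc} read
\begin{align}
-\log F(x^N)&=-\log p(x^N|\hat\theta)+C_N(\hat\theta)-\frac{R(\hat\theta)}{6N}+O(N^{-2}),\label{eq:claim1}\\
\mathcal R_N&=C_N(\theta_0)-\frac{R(\theta_0)}{6N}+O(N^{-2}).\label{eq:claim2}
\end{align}
Here $R$ is the scalar curvature and $\theta_0$ generates the data. All our comments refer to the arXiv text of July 2020.

\emph{We do not prove Eqs.~\eqref{eq:claim1} and~\eqref{eq:claim2} as stated, because they are false} (Proposition~\ref{prop:false}). The underlying Laplace theorem \cite[Theorem~1]{mmc} says only that a ratio tends to $1$, so it cannot identify a term of order $1/N$. At that order the cubic and quartic terms of the log-likelihood also contribute, and the Ricci term has the opposite sign. Eq.~\eqref{eq:claim2} moreover loses the constant $-n/2$ in Eq.~\eqref{eq:cb}, because the expansion is centered at $\theta_0$ instead of $\hat\theta$. Under integrability conditions stated below, we prove
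\begin{align}
-\log F(x^N)&=-\log p(x^N|\hat\theta)+C_N(\hat\theta)+\frac cN+O(N^{-2}),\label{eq:true1}\\
\mathcal R_N&=\frac n2\log\frac N{2\pi e}+\log\vol_g(M)+\frac1N\Big\langle\frac R2-\frac{|T|^2}{24}-\frac{\gamma^2}4\Big\rangle+O(N^{-2}).\label{eq:true2}
\end{align}
The coefficient $c$ is given in Eq.~\eqref{eq:c}, $T$ is the Amari--Chentsov tensor, $\gamma^2$ is Efron's curvature, and $\langle\cdot\rangle$ is the average under Jeffreys' prior.

The coefficient in Eq.~\eqref{eq:true1} is classical~\cite{ktk,sm}. Balasubramanian \cite[Eq.~(11)]{bal} derived the expansion formally for Jeffreys' prior, and Laplace's method on manifolds is treated in~\cite{lud,lv}. One standard proof makes the exponent quadratic with the Morse lemma \cite[Chapter~2]{eti}, after which the coefficient must be recovered from an implicit change of variables. Another expands the integrand and estimates the remainder directly~\cite{ktk,kat}. The closest to ours is that of Katsevich~\cite{kat}, who Taylor expands a localized integral in $N^{-1/2}$ and, unlike us, tracks the dependence on the dimension. The cancellation of odd powers is old; see Burkhardt's argument in \cite[Section~1.2]{osu}. Our simplification is to let $\varepsilon=N^{-1/2}$ pass through zero in the whole integral. Differentiation under the integral sign then gives the coefficient, the remainder and the uniformity in the data together. No Morse lemma, atlas, Euclidean Laplace theorem or $N$-dependent truncation is needed.

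For Eq.~\eqref{eq:true2}, the closest results we know are Aslan's second-order expansion of the predictive risk~\cite{asl}, which is the increment in $N$ of the redundancy of a mixture, and Dowty's expansion of the worst-case regret of exponential families~\cite{dow}. We have not found the averaged formula in the literature. Its proof uses neither a soundness condition nor Haussler's theorem~\cite{hau}, on which~\cite{mmc} relies, but our moment condition is stronger than what Eq.~\eqref{eq:cb} requires.

Section~\ref{sec:geo} establishes Eq.~\eqref{eq:true1}, with the proof of the Laplace expansion in the Appendix. Section~\ref{sec:minmax} establishes Eq.~\eqref{eq:true2}. Section~\ref{sec:app} contains the counterexample and revisits principal component analysis (PCA), and Section~\ref{sec:conc} concludes.

\section{The Riemannian geometry of Jeffreys' mixture}\label{sec:geo}

Throughout, $M$ is a connected compact manifold without boundary, of dimension $n\ge1$ and not necessarily orientable. The densities $p(x|\theta)$ are positive and smooth in $\theta\in M$, and distinct parameters give distinct distributions. We write $\ell_x(\theta)=\log p(x|\theta)$, with natural logarithms, and denote the partial derivatives of $\ell_X$ by $\ell_i,\ell_{ij},\dots$. As in~\cite{mmc}, the Fisher metric is taken to be positive definite and given by either of the formulas
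\begin{equation}\label{eq:fisher}
g_{ij}(\theta)=E_\theta[\ell_i\ell_j]=-E_\theta[\ell_{ij}].
\end{equation}
Jeffreys' prior is $dV_g/\vol_g(M)$, and the corresponding mixture is
\begin{equation}\label{eq:F}
F(x^N)=\frac1{\vol_g(M)}\int_Me^{-N\bar f}\,dV_g,\qquad \bar f=-\frac1N\sum_{t=1}^N\ell_{x_t}.
\end{equation}

Since $\bar f$ changes with $N$, we need an expansion that is uniform in the exponent. We consider smooth functions $f$ for which there is a point $o=o(f)$ with
\begin{equation}\label{eq:class}
f(\theta)-f(o)\ge\lambda\,d(o,\theta)^2\quad(\theta\in M),\qquad \|f\|_{C^6}\le L,
\end{equation}
where $d$ is the Riemannian distance and $\lambda,L>0$.

If a function has a unique global minimum, and this minimum is nondegenerate, then Eq.~\eqref{eq:class} holds with common constants for all $f$ in a $C^6$ neighborhood of it. Indeed, on a small convex ball around the minimum, all nearby $f$ have Hessian bounded below by a fixed positive multiple of $g$. Outside that ball $f-\min f$ exceeds a fixed positive number, while $d$ is bounded.

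For a smooth function $u$ and $y\in T_oM$, let $u_j(y)$ be the coefficient of $t^j$ in the Taylor expansion of $u(\exp_oty)$. Thus $f_1=0$ and $f_2(y)=\frac12g(Hy,y)$, where $H=H(f)$ is the Hessian operator at $o$. Let $\mathbb G$ denote expectation over a centered Gaussian vector $y$ with covariance $H^{-1}$, and define
\begin{equation}\label{eq:c}
c(f)=\mathbb G\Big[\tfrac16\Ric(y,y)+f_4-\tfrac12f_3^2\Big].
\end{equation}
In normal coordinates at $o$, with $H^{-1}=(H^{ij})$ and repeated indices summed, Wick's formula turns this into
\[
c(f)=\tfrac16H^{ij}\Ric_{ij}+\tfrac18f_{ijkl}H^{ij}H^{kl}
-f_{ijk}f_{lmr}\big(\tfrac18H^{ij}H^{kl}H^{mr}+\tfrac1{12}H^{il}H^{jm}H^{kr}\big).
\]

\begin{theorem}[Laplace's method]\label{thm:laplace}
Let $f$ satisfy Eq.~\eqref{eq:class} on a closed Riemannian manifold $(M,g)$, and let $a$ be smooth with $\|a\|_{C^4}\le L$. Then
\[
J_a(\varepsilon)=\frac{\sqrt{\det H}}{(2\pi\varepsilon^2)^{n/2}}\int_Ma\,e^{-(f-f(o))/\varepsilon^2}\,dV_g
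\]
extends to an even $C^4$ function on $[-1,1]$, and
\begin{equation}\label{eq:J}
J_a(\varepsilon)=a_0+\varepsilon^2\big(\mathbb G[a_2-a_1f_3]-a_0\,c(f)\big)+O(\varepsilon^4).
\end{equation}
The $C^4$ norm of $J_a$ and the implied constant are bounded in terms of $(M,g)$, $\lambda$ and $L$.
\end{theorem}

The proof is in the Appendix. Taking $a=1$ and $\varepsilon=N^{-1/2}$, and passing to logarithms, gives the following.

\begin{corollary}\label{cor:saddle}
Uniformly over the functions satisfying Eq.~\eqref{eq:class}, as $N\to\infty$,
\[
-\log\int_Me^{-Nf}dV_g=Nf(o)+\frac n2\log\frac N{2\pi}+\frac12\log\det H+\frac{c(f)}N+O(N^{-2}).
\]
\end{corollary}

In particular we recover \cite[Theorem~1]{mmc}, read with a nondegenerate maximum and the absolute value of the Hessian determinant. Its curvature factor tends to $1$, so it amounts to $J_1(0)=1$.

It remains to apply the corollary to $\bar f$. The mean of $\bar f$ under $p_\theta^N$ is the function $\mu_\theta=-E_\theta[\ell_X]$ on $M$, and
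\[
\mu_\theta(\theta')-\mu_\theta(\theta)=D_{KL}(p_\theta\|p_{\theta'})>0\qquad(\theta'\ne\theta).
\]
Whenever $E_\theta\|\ell_X\|_{C^6}<\infty$, this and Eq.~\eqref{eq:fisher} show that $\mu_\theta$ has a unique, nondegenerate minimum, with
\begin{equation}\label{eq:mu}
o(\mu_\theta)=\theta,\qquad H(\mu_\theta)=\Id.
\end{equation}

\begin{theorem}[Geometric complexity]\label{thm:main}
Eq.~\eqref{eq:true1} holds with $c=c(\bar f)$, uniformly over all data sets for which $\bar f$ satisfies Eq.~\eqref{eq:class}. If the data are drawn independently from $p_{\theta_0}$ and $E_{\theta_0}\|\ell_X\|_{C^6}<\infty$, it holds almost surely.
\end{theorem}

\begin{proof}
For $f=\bar f$ we have $o=\hat\theta$, $Nf(o)=-\log p(x^N|\hat\theta)$ and $\det H=\det I(x^N,\hat\theta)/\det g_{\hat\theta}$. The first assertion is therefore Corollary~\ref{cor:saddle} applied to Eq.~\eqref{eq:F}. For the second, sample means of i.i.d.\ elements of a separable Banach space with integrable norm converge almost surely to their expectation \cite[Chapter~7]{lt}. Hence $\bar f\to\mu_{\theta_0}$ in $C^6(M)$, and Eq.~\eqref{eq:class} eventually holds with fixed $\lambda$ and $L$.
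\end{proof}

\section{The minmax regret on closed statistical manifolds}\label{sec:minmax}

We now take expectations, and for this we assume
\begin{equation}\label{eq:A}
\int\big(1+\|\ell_x\|_{C^k}\big)^k\max_\theta p(x|\theta)\,dx<\infty\qquad\text{for every }k.
\end{equation}
This is automatic on a finite alphabet, and it justifies all differentiations of expectations below. All error terms in this section are uniform in $\theta$.

In normal coordinates at $\theta$, the Amari--Chentsov tensor and Efron's curvature~\cite{efr} are
\[
T_{ijk}=E_\theta[\ell_i\ell_j\ell_k],\qquad
\gamma^2=\sum_{i,j}E_\theta\Big[\big(\ell_{ij}+\delta_{ij}+\tfrac12T_{ijk}\ell_k\big)^2\Big],
\]
and $|T|^2=\sum T_{ijk}^2$. The first derivatives of $g$ vanish at the origin of these coordinates. Differentiating the two formulas in Eq.~\eqref{eq:fisher} thus gives $(\mu_\theta)_{ijk}=E_\theta[\ell_{ij}\ell_k]$ and $E_\theta[\ell_{ik}\ell_j+\ell_i\ell_{jk}]+T_{ijk}=0$, so that
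\begin{equation}\label{eq:T}
(\mu_\theta)_{ijk}=-\tfrac12T_{ijk}\quad\text{at }\theta.
\end{equation}

We need two lemmas. The first concerns the posterior density $\nu_f=e^{-Nf}/\int_Me^{-Nf}dV_g$. We combine its entropy with the Laplace--Beltrami operator $\Delta$, as in the logarithmic Sobolev inequality and Perelman's entropy~\cite{per}:
\[
W_N(f)=\int_M\Big(\log\nu_f-\frac12\Delta f+\frac n2\Big)\nu_f\,dV_g.
\]
The added terms will average to zero, and they cancel the fourth derivatives of $f$.

\begin{lemma}\label{lem:W}
Uniformly over the functions satisfying Eq.~\eqref{eq:class},
\[
W_N(f)=\frac n2\log\frac N{2\pi e}+\Psi(f)+\frac{\kappa(f)}N+O(N^{-2}),
\]
where $\Psi(f)=\frac12(\log\det H-\tr H+n)$ and $\kappa(f)$ is a smooth function of the $4$-jet of $f$ at $o$. If $H=\Id$, then $\kappa(f)=\frac12R(o)-\frac16\sum f_{ijk}^2$ in normal coordinates at $o$.
\end{lemma}

\begin{proof}
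Put $\varepsilon=N^{-1/2}$. Since $J_1$ is even with bounded $C^4$ norm, $\varepsilon J_1'(\varepsilon)=-2c(f)\varepsilon^2+O(\varepsilon^4)$. Differentiating the definition of $J_1$ gives
\[
\int_MN\big(f-f(o)\big)\nu_f\,dV_g=\frac n2+\frac{\varepsilon J_1'}{2J_1}=\frac n2-\frac{c(f)}N+O(N^{-2}).
\]
Together with Corollary~\ref{cor:saddle}, this yields
\[
\int_M\nu_f\log\nu_f\,dV_g=\frac n2\log\frac N{2\pi e}+\frac12\log\det H+\frac{2c(f)}N+O(N^{-2}).
\]
For $a=\Delta f$, Eq.~\eqref{eq:J} gives $\int a\nu_f\,dV_g=J_a/J_1=\tr H+\mathbb G[a_2-a_1f_3]/N+O(N^{-2})$. The expansion follows, with $\kappa=2c-\frac12\mathbb G[a_2-a_1f_3]$.

Suppose now that $H=\Id$. Let $\Delta_0$ be the flat Laplacian and $\rho$ the volume density in normal coordinates. The Gauss lemma and Eq.~\eqref{eq:rho} give
\[
\Delta\big(|y|^2/2\big)=n+y\cdot\partial\log\rho=n-\tfrac13\Ric(y,y)+O(|y|^3).
\]
On functions that are $O(|y|^3)$, the operators $\Delta$ and $\Delta_0$ agree up to $O(|y|^3)$. Hence $a_1=\Delta_0f_3$ and $a_2=\Delta_0f_4-\frac13\Ric(y,y)$. Gaussian integration by parts gives $\mathbb G[\Delta_0f_4]=\mathbb G[y\cdot\partial f_4]=4\,\mathbb G[f_4]$, so $f_4$ cancels and
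\[
\kappa=\tfrac12R-\mathbb G[f_3^2]+\tfrac12\mathbb G[f_3\Delta_0f_3].
\]
With $\tau_k=\sum_if_{iik}$, Wick's formula gives $\mathbb G[f_3^2]=\frac16\sum f_{ijk}^2+\frac14|\tau|^2$ and $\mathbb G[f_3\Delta_0f_3]=\frac12|\tau|^2$, which completes the proof.
\end{proof}

The second lemma is the classical delta method for moments, applied to the sample mean $\bar f$. We work in $C^{14}(M)$, with norm $\|\cdot\|$; any larger index would do. Let $U$ be the open set of functions with a unique, nondegenerate global minimum. Evaluation of a $j$th derivative is of class $C^{14-j}$ jointly in the function and the point. By the implicit function theorem applied to $df(o)=0$, every smooth function of the $4$-jet of $f$ at $o(f)$ is then of class $C^{10}$ on $U$. This covers $o$, $\min f$, $\log\det H$, $c$, $\Psi$ and $\kappa$.

By Eqs.~\eqref{eq:mu} and~\eqref{eq:A}, $\theta\mapsto\mu_\theta$ is a smooth map into $U$, with compact image. Hence, for small $\delta>0$, the function $\bar f$ lies in $U$ and satisfies Eq.~\eqref{eq:class} with fixed constants on the event $\Omega_\theta=\{\|\bar f-\mu_\theta\|\le\delta\}$. Write $\xi=-\ell_X-\mu_\theta$.

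\begin{lemma}\label{lem:delta}
Let $\Phi:U\to\mathbb R$ be of class $C^r$, with $r\ge6$, and let $\delta$ be small enough.
\begin{enumerate}
\item[(i)] If $|Y|\le CN(1+\|\bar f\|)^5$, then $E_\theta[\,|Y|;\Omega_\theta^c]=O(N^{-3})$.
\item[(ii)] There are $\alpha,\beta\in C^{r-4}(M)$, with $\alpha(\theta)=\frac12E_\theta[D^2\Phi(\mu_\theta)(\xi,\xi)]$, such that
\[
E_\theta[\Phi(\bar f);\Omega_\theta]=\Phi(\mu_\theta)+\frac{\alpha(\theta)}N+\frac{\beta(\theta)}{N^2}+O(N^{-3}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=\bar f-\mu_\theta=N^{-1}\sum_t\xi^{(t)}$, where the $\xi^{(t)}$ are independent copies of the centered variable $\xi$. When a $j$-linear expression in $S$ is expanded, terms in which some index $t$ occurs only once have mean zero. At most $O(N^{\lfloor j/2\rfloor})$ terms remain. For even $j>n$, apply this to the $j$th powers of the derivatives of $S$ at each point. Sobolev's inequality $\|S\|\le C\|S\|_{W^{15,j}}$ then gives $E_\theta\|S\|^j=O(N^{-j/2})$, and Jensen's inequality extends the bound to all $j$. Thus the probability of $\Omega_\theta^c$ decays faster than any power of $N$, and (i) follows from the Cauchy--Schwarz inequality.

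For small $\delta$, the derivatives of $\Phi$ up to order six are bounded within distance $\delta$ of the compact set $\{\mu_\theta\}$. On $\Omega_\theta$ we may therefore replace $\Phi(\mu_\theta+S)$ by its Taylor polynomial of degree five, at an expected cost $O(E_\theta\|S\|^6)=O(N^{-3})$. By (i) we may then drop the restriction to $\Omega_\theta$. Counting terms as above gives (ii), with
\[
\beta(\theta)=\tfrac16E_\theta\big[D^3\Phi(\mu_\theta)(\xi,\xi,\xi)\big]+\tfrac18E_\theta\big[D^4\Phi(\mu_\theta)(\xi^{(1)},\xi^{(1)},\xi^{(2)},\xi^{(2)})\big].
\]
By Eq.~\eqref{eq:A}, both coefficients can be differentiated $r-4$ times under the integral sign.
\end{proof}

\begin{theorem}[Minmax regret]\label{thm:regret}
Assume Eq.~\eqref{eq:A}. Then both $\mathcal R_N$ and the mutual information $\mathcal I_N=\langle D_{KL}(p_\theta^N\|F)\rangle$ of Jeffreys' prior have the expansion~\eqref{eq:true2}.
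\end{theorem}

\begin{proof}
Put $A_N=\frac n2\log\frac N{2\pi e}+\log\vol_g(M)$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
D_{KL}(p_\theta^N\|F)=\log\vol_g(M)+E_\theta[\log\nu_{\bar f}(\theta)].
\end{equation}
The quantities $\log\nu_{\bar f}$, $W_N(\bar f)$ and $N\bar f$ are bounded in absolute value by $CN(1+\|\bar f\|)$. By Lemma~\ref{lem:delta}(i), we may compute their expectations on $\Omega_\theta$.

We first find $\alpha$ for two functionals. In normal coordinates at $\theta$, Eq.~\eqref{eq:mu} shows that the minimum point of $\mu_\theta+s\xi$ has coordinates $s\ell_k+O(s^2)$. Using Eq.~\eqref{eq:T}, we get
\begin{align*}
\min(\mu_\theta+s\xi)&=\mu_\theta(\theta)+s\xi(\theta)-\tfrac12s^2\textstyle\sum_k\ell_k^2+O(s^3),\\
H(\mu_\theta+s\xi)_{ij}&=\delta_{ij}-s\big(\ell_{ij}+\delta_{ij}+\tfrac12T_{ijk}\ell_k\big)+O(s^2).
\end{align*}
Also $\Psi=-\frac14|H-\Id|^2+O(|H-\Id|^3)$. Hence $\alpha=-n/2$ for $\Phi=\min$, and $\alpha=-\gamma^2/4$ for $\Phi=\Psi$.

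\emph{The mutual information.} By Eq.~\eqref{eq:fisher}, $E_\theta[\Delta\bar f(\theta)]=n$. We may thus add $-\frac12\Delta\bar f(\theta)+\frac n2$ inside the expectation in Eq.~\eqref{eq:bayes}. Draw $\theta$ from Jeffreys' prior and condition on the data. The conditional density of $\theta$ is $\nu_{\bar f}$, so
\[
\mathcal I_N=\log\vol_g(M)+\big\langle E_\theta[W_N(\bar f)]\big\rangle
=A_N+\frac1N\Big\langle\kappa(\mu_\theta)-\frac{\gamma^2}4\Big\rangle+O(N^{-2})
\]
by the two lemmas. Lemma~\ref{lem:W} and Eq.~\eqref{eq:T} give $\kappa(\mu_\theta)=R/2-|T|^2/24$, as required.

\emph{The lower bound.} For every $q$, splitting the logarithm gives the familiar identity $\langle D_{KL}(p_\theta^N\|q)\rangle=\mathcal I_N+D_{KL}(F\|q)$. Hence $\mathcal R_N\ge\mathcal I_N$.

\emph{The upper bound.} On $\Omega_\theta$, Corollary~\ref{cor:saddle} gives
\[
\log\nu_{\bar f}(\theta)=N\big(\min\bar f-\bar f(\theta)\big)+\frac n2\log\frac N{2\pi}+\frac12\log\det H(\bar f)+\frac{c(\bar f)}N+O(N^{-2}).
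\]
Since $E_\theta[\bar f(\theta)]=\min\mu_\theta$, Lemma~\ref{lem:delta} and Eq.~\eqref{eq:bayes} show that
\begin{equation}\label{eq:k}
D_{KL}(p_\theta^N\|F)=A_N+\frac{k(\theta)}N+O(N^{-2})
\end{equation}
for some $k\in C^6(M)$. We do not need to compute $k$. We remove the dependence on $\theta$ by tilting $F$, in the spirit of one Blahut--Arimoto step~\cite{bla}. Let $\hat k=k(\hat\theta)$ if $\bar f\in U$ and $\hat k=0$ otherwise, and let $q=Fe^{\hat k/N}/Z$, where $Z$ normalizes $q$. Lemma~\ref{lem:delta} applied to $k\circ o$ gives $E_\theta[\hat k]=k(\theta)+O(N^{-1})$. As $\hat k$ is bounded, $Z=\langle E_\theta[e^{\hat k/N}]\rangle=1+\langle k\rangle/N+O(N^{-2})$. Therefore, for every $\theta$,
\[
D_{KL}(p_\theta^N\|q)=D_{KL}(p_\theta^N\|F)-\frac{E_\theta[\hat k]}N+\log Z=A_N+\frac{\langle k\rangle}N+O(N^{-2}).
\]
Averaging Eq.~\eqref{eq:k} identifies the right-hand side as $\mathcal I_N+O(N^{-2})$.
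\end{proof}

\section{Application to Gaussian models}\label{sec:app}

Let $X$ be Gaussian in $\mathbb R^{n+1}$, with identity covariance and mean $\theta$ on the unit sphere $S^n$. The parameter manifold is closed and oriented. The model is smooth and identifiable, and weak convergence of its distributions is equivalent to convergence of the parameters. It thus meets the hypotheses of~\cite{mmc}, and Eq.~\eqref{eq:A} holds because of the Gaussian tails. The Fisher metric is the round one, so $R=n(n-1)$.

If $\bar x$ is the sample mean and $r=|\bar x|$, then $\hat\theta=\bar x/r$ and
\[
\bar f(\exp_{\hat\theta}y)-\bar f(\hat\theta)=r(1-\cos|y|).
\]
Hence $H=r\Id$, $\bar f_3=0$ and $\bar f_4=-r|y|^4/24$, which gives
\begin{equation}\label{eq:sphere}
c(\bar f)=\frac{n(n-1)}{6r}-\frac{n(n+2)}{24r}=\frac{n(n-2)}{8r}.
\end{equation}
The scores are centered Gaussians, and $\ell_{ij}=-(X\cdot\theta)\delta_{ij}$ in normal coordinates. So $T=0$ and $\gamma^2=n$, and the coefficient of $1/N$ in Eq.~\eqref{eq:true2} is $n(2n-3)/4$.

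\begin{proposition}\label{prop:false}
For this model with $n=2$, Eqs.~\eqref{eq:claim1} and~\eqref{eq:claim2} both fail almost surely.
\end{proposition}

\begin{proof}
The integral in Eq.~\eqref{eq:F} is elementary:
\[
\int_{S^2}e^{-N(\bar f-\bar f(\hat\theta))}dV_g=2\pi\int_0^\pi e^{-Nr(1-\cos t)}\sin t\,dt=\frac{2\pi}{Nr}\big(1-e^{-2Nr}\big).
\]
Since $\frac12\log\det H=\log r$, we have exactly
\[
-\log F(x^N)=-\log p(x^N|\hat\theta)+C_N(\hat\theta)-\log\big(1-e^{-2Nr}\big).
\]
Almost surely $r\to1$, so the last term is exponentially small, whereas Eq.~\eqref{eq:claim1} requires it to be $-1/(3N)+O(N^{-2})$. Next, $I(x^N,\theta_0)\to g_{\theta_0}$ almost surely. Theorem~\ref{thm:regret} then gives $C_N(\theta_0)-\mathcal R_N\to1$, which contradicts Eq.~\eqref{eq:claim2}.
\end{proof}

Replacing $-1/6$ by another constant would not repair Eq.~\eqref{eq:claim1}: on the circle $R=0$, while $c\to-1/8$ by Eq.~\eqref{eq:sphere}.

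The PCA criterion of \cite[Section~IV]{mmc} is affected as well. There the parameter is an $m\times m$ covariance matrix $Q$, with $\bar f(Q)=\frac12\log\det Q+\frac12\tr(Q^{-1}\hat Q)$ up to a constant and $dV_g\propto(\det Q)^{-(m+1)/2}dQ$. This manifold is not closed, but the integral is a multivariate gamma integral. For $N\ge m$ and a constant $K_m$,
\[
\int_{Q>0}e^{-N(\bar f-\bar f(\hat Q))}dV_g=K_m\Big(\frac{2e}N\Big)^{Nm/2}\prod_{j=0}^{m-1}\Gamma\Big(\frac{N-j}2\Big).
\]
Restricting $Q$ to a region that contains a ball of fixed radius about $\hat Q$ changes this by an exponentially small amount. By Stirling's series, the $1/N$ term of the code length is therefore
\[
-\frac1N\sum_{j=0}^{m-1}\Big(\frac{j^2}4+\frac j2+\frac16\Big)=-\frac{m(2m^2+3m-1)}{24N}.
\]
This replaces the term $+(m+2)m(m-1)/(24N)$ used in~\cite{mmc}. The correction is still cubic in $m$, but it shortens the code.

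\section{Conclusions and outlook}\label{sec:conc}

The scalar curvature does not determine the $1/N$ term of the code length or of the minmax regret. Once the missing terms are included, both expansions hold with remainder $O(N^{-2})$, and both follow from the smoothness of one even function of $N^{-1/2}$. Jeffreys' prior attains the capacity to the same accuracy.

We have not tried to weaken the moment condition~\eqref{eq:A}, and our constants depend on the model. Bounds that are uniform in the dimension would be needed for high-dimensional use. Manifolds with boundary also require a separate treatment of the regret, since the symmetry in $\varepsilon$ is lost at the boundary.

\appendices
\section{Proof of Theorem~\ref{thm:laplace}}

We use the standard expansion of the Jacobian $\rho$ of $\exp_o$,
\begin{equation}\label{eq:rho}
\rho(v)=1-\tfrac16\Ric(v,v)+O(|v|^3).
\end{equation}
To recall its origin, in a parallel frame along $\exp_o(tv)$ the matrix $B(t)=t\,(d\exp_o)_{tv}$ solves the Jacobi equation $B''=-KB$, with $B(0)=0$, $B'(0)=\Id$ and $\tr K(0)=\Ric(v,v)$. Thus $B(t)/t=\Id-t^2K(0)/6+O(t^3)$, and one takes determinants.

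\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
We may assume $f(o)=0$. Fix $r>0$ below the injectivity radius of $M$. Let $\chi$ be a smooth radial cutoff about $o$, equal to $1$ up to distance $r/2$ and to $0$ from distance $r$ on, and split $J_a=J_{(1-\chi)a}+J_{\chi a}$. By compactness of $M$, the constants below depend only on $(M,g)$, $\lambda$ and $L$.

On the support of $1-\chi$ we have $f\ge\lambda r^2/4$. Each derivative of $J_{(1-\chi)a}$ is therefore bounded by a constant times a power of $1/|\varepsilon|$ times $e^{-\lambda r^2/(4\varepsilon^2)}$. So this part extends smoothly across $\varepsilon=0$, where it vanishes with all its derivatives.

In the other part, substitute $\theta=\exp_o(\varepsilon y)$. For either sign of $\varepsilon$,
\[
J_{\chi a}(\varepsilon)=\frac{\sqrt{\det H}}{(2\pi)^{n/2}}\int_{T_oM}b(\varepsilon y)\,e^{-\varphi(\varepsilon,y)}\,dy.
\]
Here $b(v)=\rho(v)\,(\chi a)(\exp_ov)$ for $|v|\le r$, extended by zero, and
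\[
\varphi(\varepsilon,y)=\frac{f(\exp_o\varepsilon y)}{\varepsilon^2}=\int_0^1(1-t)\,D^2(f\circ\exp_o)(t\varepsilon y)(y,y)\,dt.
\]
The last expression is smooth at $\varepsilon=0$ too. The integrand vanishes unless $|\varepsilon y|\le r$, and there $\varphi\ge\lambda|y|^2$ and $|\partial_\varepsilon^j\varphi|\le C|y|^{j+2}$ for $j\le4$. The integrand and its first four $\varepsilon$-derivatives are thus dominated by $C(1+|y|)^{12}e^{-\lambda|y|^2}$. Hence $J_a$ is $C^4$ on $[-1,1]$, with the asserted bound, and we may differentiate under the integral sign.

By its definition $J_a$ is even, so $J_a(\varepsilon)=J_a(0)+\frac12J_a''(0)\varepsilon^2+O(\varepsilon^4)$. Finally, for fixed $y$, Eq.~\eqref{eq:rho} and the definition of $\varphi$ give
\begin{align*}
b(\varepsilon y)&=a_0+\varepsilon a_1+\varepsilon^2\big(a_2-\tfrac16a_0\Ric(y,y)\big)+O(\varepsilon^3),\\
e^{-\varphi(\varepsilon,y)}&=e^{-f_2}\Big(1-\varepsilon f_3+\varepsilon^2\big(\tfrac12f_3^2-f_4\big)+O(\varepsilon^3)\Big).
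\end{align*}
Integrating the coefficients of $1$ and $\varepsilon^2$ in the product gives $J_a(0)=a_0$ and $\frac12J_a''(0)=\mathbb G[a_2-a_1f_3]-a_0\,c(f)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ris} J.~Rissanen, ``Fisher information and stochastic complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~40--47, 1996.

\bibitem{cb90} B.~S. Clarke and A.~R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, pp.~453--471, 1990.

\bibitem{cb94} B.~S. Clarke and A.~R. Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol.~41, pp.~37--60, 1994.

\bibitem{mmc} B.~Mera, P.~Mateus and A.~M. Carvalho, ``On the minmax regret for statistical manifolds: the role of curvature,'' arXiv:2007.02904, July 2020.

\bibitem{ktk} R.~E. Kass, L.~Tierney and J.~B. Kadane, ``The validity of posterior expansions based on Laplace's method,'' in \emph{Bayesian and Likelihood Methods in Statistics and Econometrics}. North-Holland, 1990.

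\bibitem{sm} Z.~Shun and P.~McCullagh, ``Laplace approximation of high dimensional integrals,'' \emph{J. Roy. Statist. Soc. B}, vol.~57, pp.~749--760, 1995.

\bibitem{bal} V.~Balasubramanian, ``Statistical inference, Occam's razor and statistical mechanics on the space of probability distributions,'' arXiv:cond-mat/9601030, 1996.

\bibitem{lud} M.~Ludewig, ``Strong short time asymptotics and convolution approximation of the heat kernel,'' arXiv:1607.05152, 2016, Appendix~A.

\bibitem{lv} F.~L\'eger and F.-X. Vialard, ``A geometric Laplace method,'' arXiv:2212.04376, 2022.

\bibitem{eti} P.~Etingof, ``Mathematical ideas and notions of quantum field theory,'' arXiv:2409.03117, 2024.

\bibitem{kat} A.~Katsevich, ``The Laplace asymptotic expansion in high dimensions,'' arXiv:2406.12706, 2024.

\bibitem{osu} C.~O'Sullivan, ``Revisiting the saddle-point method of Perron,'' arXiv:1702.03777, 2017.

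\bibitem{asl} M.~Aslan, ``Asymptotically minimax Bayes predictive densities,'' \emph{Ann. Statist.}, vol.~34, 2006; arXiv:0708.0177.

\bibitem{dow} J.~G. Dowty, ``Higher-order asymptotics for the parametric complexity,'' arXiv:1510.00112, 2015.

\bibitem{hau} D.~Haussler, ``A general minimax result for relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, pp.~1276--1280, 1997.

\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{efr} B.~Efron, ``Defining the curvature of a statistical problem (with applications to second order efficiency),'' \emph{Ann. Statist.}, vol.~3, pp.~1189--1242, 1975.

\bibitem{per} G.~Perelman, ``The entropy formula for the Ricci flow and its geometric applications,'' arXiv:math/0211159, 2002.

\bibitem{bla} R.~E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, pp.~460--473, 1972.

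\end{thebibliography}
\end{document}
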